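\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\range}{range}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}\ }

\title{The Price of Simultaneity in Parlay Wagering\\
\large A Sharp Square-Root Law for Risk-Averse Betting on Independent Events}
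\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Kelly bettor loses nothing by having to bet on independent events all at once, provided parlays are sold at multiplicative prices. We determine, up to an absolute constant, the worst-case loss over all risk-averse bettors. Consider $m$ independent events, each with finitely many outcomes and an overround, and allow parlays of every length. For every sequential strategy, with terminal wealth $W$ from a unit bankroll, there is one parlay book of unit cost that every risk-averse bettor weakly prefers to
\[
  \frac{W}{C\sqrt{\min\{m,\log(e+W)\}}}.
\]
The constant $C$ is absolute, and neither $m$ nor the logarithm can be replaced by a function of smaller order. Among smooth strictly concave utilities satisfying the Inada conditions, the loss vanishes in all markets and at all bankrolls exactly when inverse marginal utility is a mixture of powers.

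The main step is a sharp bound on the parlay price of a threshold event. Its dual is a tail comparison. If the product moments of $m$ Bernoulli variables are at most those of independent ones, then any nonnegatively weighted sum has upper tail $\OO\bigl(p\sqrt{\min\{m,\log(e/p)\}}\bigr)$, where $p$ is the exact independent tail at the same threshold.
\end{abstract}

\section{Introduction}
When events are played one after another, each stake can respond to the earlier results. When they are played together, the only substitute is the parlay, which reinvests all of its winnings in a prescribed list of further legs. For Kelly's criterion \cite{Kelly} the substitute is perfect. Grant, Johnstone, and Kwon \cite{GJK} showed that, under multiplicative pricing, a Kelly or fractional Kelly bettor can reproduce sequential wealth with parlays. Long \cite{LongParlay} identified the optimal Kelly book as an outer product of one-event strategies and used it to explain an observation of Whitrow \cite{Whitrow}.

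Both arguments depend on terminal wealth being a product over events. For a general utility it is not. The fraction of wealth worth staking then depends on how the earlier bets went, and a ticket can be made contingent on a loss only by including an overpriced leg. Long \cite{LongUtility} treats general utilities on the singles menu, where the conclusion concerns the support of the optimal portfolio. These results leave open how much of the value of sequential betting a parlay book can recover.

Our first aim is to answer that question for every nondecreasing concave utility. For $m$ independent finite events with overround and a full multiplicative parlay menu, any sequential wealth $W$ is matched by a book with wealth $W'$ such that
\begin{equation}
  \E\,U(W')\ge \E\,U\!\left(\frac{W}{C\sqrt{\min\{m,\log(e+W)\}}}\right)
  \label{eq:main}
\end{equation}
for all such $U$ at once (Theorem~\ref{thm:main}). The edges may be large and the prices may be arbitrarily small. The order of the loss is optimal (Proposition~\ref{prop:sharp}). The constant is absolute, but it comes from a compactness argument and we do not compute it. We also find the smooth Inada utilities for which there is never any loss (Proposition~\ref{prop:exact}).

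Our second aim is the inequality behind \eqref{eq:main}. A weighted threshold event whose sequential price is $p$ can be covered by parlays at cost $\OO\bigl(p\sqrt{\min\{m,\log(e/p)\}}\bigr)$ (Theorem~\ref{thm:threshold}). By duality, this bounds the tail of a sum under upper bounds on product moments. Chernoff bounds are known to survive that hypothesis \cite{PS,IK}, and symmetric polynomials refine them for unweighted sums \cite{SSS,LL}; see also \cite{PR}. However, a Chernoff bound can be far above the true independent tail. The work of Talagrand \cite{TalagrandMissing} and Bentkus \cite{Bentkus} on that gap concerns bounded independent summands or martingale differences. We compare with the true tail for arbitrary nonnegative weights and arbitrary success probabilities. The covering problem is also the one that defines fractional expectation thresholds \cite{TalagrandSmall,FKNP}. The theorem of \cite{FKNP} handles every increasing event but inflates each success probability. For threshold events we change neither the probabilities nor the threshold.

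\section{Sequential betting in state-price form}
There are $m\ge1$ independent events. Event $\ell$ has finitely many outcomes, with probabilities $p_{\ell i}>0$ and state prices $\pi_{\ell i}>0$, and $\sum_i\pi_{\ell i}>1$. We call such a collection a \emph{market} and write $P$ for the law of the outcome vector $I$. Choose $c_\ell>0$ so that the numbers $q_{\ell i}=\min(\pi_{\ell i},p_{\ell i}/c_\ell)$ sum to one over $i$. Let $Q$ be the corresponding product measure, and put
\[
  F_\ell(i)=\max\Bigl(c_\ell,\frac{p_{\ell i}}{\pi_{\ell i}}\Bigr),
  \qquad
  W^*=\prod_{\ell=1}^m F_\ell(I_\ell)=\frac{dP}{dQ}.
\]
Here $c_\ell$ is the one-event Kelly cash level and $W^*$ is the wealth of the Kelly book \cite{LongSingle,LongParlay}. An outcome is \emph{active} if $F_\ell(i)>c_\ell$, in which case $q_{\ell i}=\pi_{\ell i}$. By the overround, every event has an inactive outcome.

A \emph{sequential strategy} plays the events one at a time. The next event and the stakes on it may depend on earlier results. Stakes are nonnegative and total at most current wealth, and money may be discarded. The bankroll is $1$ unless stated otherwise. A \emph{risk-averse utility} is a nondecreasing concave function $U:[0,\infty)\to[-\infty,\infty)$, and expected utility is always taken under $P$. The following is a version of the standard state-price reduction; compare \cite{Dybvig}.

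\begin{proposition}[Sequential wealth]\label{prop:seq}
Let $\mathcal W$ be the set of nonnegative nondecreasing functions of $W^*$ with $Q$-mean at most $1$. Every member of $\mathcal W$ is attained by a sequential strategy. Every sequential wealth $W$ satisfies $\E_QW\le1$, and there is $\widetilde W\in\mathcal W$ with $\E\,U(\widetilde W)\ge\E\,U(W)$ for all risk-averse $U$.
\end{proposition}

\begin{proof}
For $W\in\mathcal W$, let $V(i)=\E_Q[W\mid I_1,\dots,I_{\ell-1},I_\ell=i]$. This function takes its minimum $V_0$ on every inactive outcome. Holding cash $V_0$ and staking $\pi_{\ell i}(V(i)-V_0)$ on each active outcome produces $V(I_\ell)$ at cost $\E_Q[W\mid I_1,\dots,I_{\ell-1}]$. Hence $W$ is attained.

Since $q_{\ell i}\le\pi_{\ell i}$, sequential wealth is a $Q$-supermartingale, so $\E_QW\le1$. Replace $W$ by $\E_P[W\mid W^*]$. Then, while two adjacent groups of values of $W^*$ carry decreasing payoffs, merge them and pay their $P$-average. No step increases $\E_QW=\E_P[W/W^*]$. By Jensen's inequality, no step decreases expected utility. The process ends in $\mathcal W$.
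\end{proof}

\section{The ticket menu and exact replication}
A \emph{ticket} $\gamma$ selects one outcome from each event in some subset. Its price $\pi_\gamma$ is the product of the selected prices, and the empty ticket is cash. Write $\gamma\preceq I$ if all its legs win. A \emph{book} assigns payouts $b_\gamma\ge0$ to tickets. It costs $\sum_\gamma b_\gamma\pi_\gamma$ and has wealth $\sum_{\gamma\preceq I}b_\gamma$. Every book can be played sequentially by rolling each ticket forward.

Suppose each $f_\ell\ge0$ takes its minimum on all inactive outcomes of event $\ell$. Expanding as in \cite{LongParlay},
\begin{equation}
  \prod_\ell f_\ell(I_\ell)=\prod_\ell\Bigl(\min f_\ell+\sum_{i\text{ active}}(f_\ell(i)-\min f_\ell)\1_{\{I_\ell=i\}}\Bigr)
  \label{eq:product}
\end{equation}
is the wealth of a book with cost $\prod_\ell\E_Qf_\ell$.

\begin{proposition}[Utilities with no loss]\label{prop:exact}
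Let $U$ be strictly concave and $C^1$ on $(0,\infty)$, with $U'(0+)=\infty$ and $U'(\infty)=0$. A book attains the sequential optimum in every market and at every positive bankroll if and only if
\[
  (U')^{-1}(z)=\int_{(0,\infty)}z^{-\theta}\,\Lambda(d\theta)\qquad(z>0)
\]
for some positive measure $\Lambda$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:seq} and the first-order condition, the unique sequential optimum is $W=(U')^{-1}(\lambda/W^*)$, where $\E_QW$ equals the bankroll. Every $\lambda>0$ arises from some bankroll. By \eqref{eq:product}, each $(W^*)^\theta$ is the wealth of a book whose cost is its $Q$-mean. Integrating in $\theta$ proves sufficiency.

For necessity, take $m$ win--lose events with prices $(1/2,3/5)$ and win probability $e^a/(1+e^a)$, where $a>0$. Then $Q$ is uniform. If $N$ counts the wins, the optimum is $\phi(z+aN)$, where $\phi(z)=(U')^{-1}(e^{-z})$ and $z$ can be any real number. A book whose cost equals its $Q$-mean has no leg on a loss. Its payouts are therefore the multilinear coefficients of its wealth. The payout on the $m$-leg ticket is the $m$th forward difference of $\phi$ at $z$ with step $a$, so all these differences are nonnegative. By Bernstein's theorem \cite[Chapter~IV]{Widder}, a nonnegative continuous function on $\R$ with this property has the form $\int_{[0,\infty)}e^{\theta z}\Lambda(d\theta)$. Finally, $\phi(-\infty)=0$ excludes an atom at zero.
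\end{proof}

\begin{remark}
Mixtures of powers also occur in the theory of forward performance criteria \cite{MZ}. For other utilities we must approximate, and the next two sections develop the required estimate.
\end{remark}

\section{Matching a typical state by independent outcomes}
In this section $M$ is a product probability measure with full support on a finite product space. Means and variances refer to $M$. The \emph{mass} of a set of outcomes $(\ell,i)$ is the sum of their probabilities $M_\ell(i)$. For an \emph{additive} statistic $g(x)=\sum_\ell g_\ell(x_\ell)$, let $\Delta g_\ell$ be the difference between the values of $g_\ell$ at two independent draws, and set
\[
  D_g(\xi)=\sum_\ell\E(1-\cos\xi\Delta g_\ell)=\sum_\ell\Var e^{\mathrm i\xi g_\ell}.
\]
We use the elementary inequalities
\begin{gather}
  1-\cos(a+b)\le2(1-\cos a)+2(1-\cos b),\label{eq:cos}\\
  \tfrac23\xi^2\Var g\le D_g(\xi)\le\xi^2\Var g,\label{eq:quad}
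\end{gather}
where the lower bound in \eqref{eq:quad} requires $|\xi\Delta g_\ell|\le1$ for all $\ell$. Indices of sequences are suppressed. The first lemma is a local limit estimate, proved by the classical smoothing method; compare \cite{Stone}.

\begin{lemma}[Local limit]\label{lem:local}
Consider a sequence of product spaces with additive statistics $N\in\R$ and $Y\in\R^2$. Suppose that $\sigma^2=\Var N\to\infty$, that $|\Delta N_\ell|=\OO(\sigma^{1/2})$ and $|\Delta Y_\ell|=o(1)$ uniformly, and that the covariance of $(N/\sigma,Y)$ tends to $\Gamma$. Suppose also that, for a fixed $T>0$,
\[
  \sigma\int_{\sigma^{-3/4}}^Te^{-D_N(\xi)/4}\,d\xi\to0 .
\]
If $(z,y)\in\range\Gamma$ and $(k-\E N)/\sigma\to z$, then for every $\eta>0$,
\[
  \liminf\ \sigma\,M\bigl(|N-k|\le4/T,\ |Y-\E Y-y|<\eta\bigr)>0 .
\]
\end{lemma}

\begin{proof}
Assume $\E Y=0$. Let $\psi_1(v)=(\sin(Tv/4)/(Tv/4))^4$ and $\psi_2(v)=(Tv/4)^2\psi_1(v)$. Both are nonnegative and integrable, with Fourier transforms supported in $[-T,T]$. Moreover $\psi_1-\psi_2\le\1_{[-4/T,4/T]}$ and $\int\psi_2=\frac34\int\psi_1$. For $\zeta\in\R^2$,
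\[
  \sigma\,\E\bigl[\psi_j(N-k)e^{\mathrm i\zeta\cdot Y}\bigr]
  =\frac1{2\pi}\int\widehat\psi_j(s/\sigma)\,\E e^{\mathrm is(N-k)/\sigma+\mathrm i\zeta\cdot Y}\,ds .
\]
By \eqref{eq:cos}, the last expectation has modulus at most $C_\zeta e^{-D_N(s/\sigma)/4}$. The range $|s|>\sigma^{1/4}$ is negligible by hypothesis. On the remaining range, \eqref{eq:quad} gives a Gaussian majorant, so the Lindeberg central limit theorem identifies the limit of the integral.

By L\'evy's continuity theorem, the measures $\sigma\E[\psi_j(N-k);Y\in\cdot\,]$ therefore converge weakly to $(\int\psi_j)(2\pi)^{-1/2}e^{-z^2/2}$ times a conditional Gaussian law. That law is the distribution of the last two coordinates of $\mathcal N(0,\Gamma)$ given that the first is $z$, and its support contains $y$. Test against a continuous bump at $y$ and subtract the two limits.
\end{proof}

Fix additive statistics $L$ and $S$. Call an additive $g$ \emph{monotone} if $g_\ell(i)\ge g_\ell(j)$ whenever $L_\ell(i)=L_\ell(j)$ and $S_\ell(i)\ge S_\ell(j)$. In particular, if each $g_\ell$ is a function of $L_\ell$, then both $g$ and $-g$ are monotone. Given a function $\omega$ decreasing to zero, call a probability measure $\nu$ \emph{$\omega$-typical} if
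\[
  \nu\bigl(g-\E g>y\sqrt{\Var g}\bigr)\le\omega(y)
  \qquad\text{for all monotone $g$ and all }y>0 .
\]
The next lemma allows a small tolerance in $L$ and none in $S$. It places no restriction on the sizes of the summands of $S$.

\begin{lemma}[Matching]\label{lem:match}
Let $\sigma^2=\Var L$, and suppose that
\begin{equation}
  |\Delta L_\ell|\le1+\sigma^{1/2}\quad\text{for all }\ell,
  \qquad
  D_L(\xi)\ge|\sigma\xi|^{1/2}-1\quad\text{for }|\xi|\le1 .
  \label{eq:regular}
\end{equation}
If $\nu$ is $\omega$-typical and $\nu(S\ge t,\,L\le u)\ge1/2$, then for every $\eta>0$,
\[
  M(S\ge t,\ L\le u+2\eta)\ge\frac{c(\omega,\eta)}{1+\sigma},
\]
where $c(\omega,\eta)>0$ depends only on $\omega$ and $\eta$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of examples in which the left side is at most $\eps/(1+\sigma)$, with $0<\eps\to0$. We pass to subsequences freely. We shall match the large contributions to a typical state individually and the rest by Lemma~\ref{lem:local}. The frequency analysis is in the spirit of \cite{Halasz}, and the separation of large coordinates is in the spirit of \cite{Servedio}.

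\step{Step 1: the lattice part of $L$.}
We write $L=N+G+\text{const}$, where $N_\ell$ and $G_\ell$ are functions of $L_\ell$, and both $\max_\ell|G_\ell|$ and $\sum_\ell\E G_\ell^2$ are bounded. When $\sigma\to\infty$, call $\xi>0$ a \emph{resonance} if $D_L(\xi')$ is bounded along a subsequence for some $\xi'\to\xi$. By \eqref{eq:regular}, every resonance is at least $1$. There are three cases.
\begin{enumerate}[label=(\alph*)]
\item If $\sigma$ is bounded, take $N=0$ and $G_\ell=L_\ell-\E L_\ell$.
\item If $\sigma\to\infty$ and there is no resonance, take $N=L$, $G=0$, and $T=4/\eta$.
\item Otherwise, choose a resonance $\xi_*$ less than $1/2$ above the infimum of the resonances, and pass to its subsequence $\xi'\to\xi_*$. There is now no resonance $\xi<\xi_*$, since \eqref{eq:cos} would make $\xi_*-\xi<1/2$ a resonance. By averaging, there are constants $o_\ell$ with $\sum_\ell\E(1-\cos\xi'(L_\ell-o_\ell))\le D_L(\xi')$. Let $N_\ell$ be a multiple of $2\pi/\xi'$ nearest to $L_\ell-o_\ell$, and let $G_\ell$ be the remainder. Take $T=4\xi_*/5$, so that eventually $4/T<2\pi/\xi'$.
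\end{enumerate}
In cases (b) and (c) we have $\Var N\sim\sigma^2$, $|\Delta N_\ell|=\OO(\sigma^{1/2})$, and
\begin{equation}
  \sigma\int_{\sigma^{-4/5}}^Te^{-D_N(\xi)/4}\,d\xi\to0 .
  \label{eq:fourier}
\end{equation}
Indeed, $D_N\ge D_L/2-\OO(1)$ on $[0,T]$, and \eqref{eq:regular} handles $\xi\le1/2$. On a closed interval $J\subseteq[1/2,T]$ of length at most $1$, let $\xi_J$ minimize $D_L$. Then $D_L(\xi_J)\to\infty$, and \eqref{eq:cos} gives $D_L(\xi)\ge\frac12D_L(\xi_J)+\frac18D_L(\xi-\xi_J)$ on $J$. Applying \eqref{eq:regular} to the last term proves \eqref{eq:fourier}.

\step{Step 2: the scale of $S$.}
Let $K$ be a large fixed integer. Adjoin $4K$ fair coins, independent of everything else under both $M$ and $\nu$. They contribute nothing to $L$, $N$ or $G$. Give them equal positive weights in $S$, with total smaller than every gap between the original values of $S$. Then $S(X)\ge S(x)$ for the new statistic implies the same for the old one. Typicality persists with $\omega(y)$ replaced by $\omega(y/2)+4/y^2$, which does not depend on $K$.

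Put $V(r)=\sum_\ell\E\min(1,(\Delta r_\ell)^2)$. The function $\alpha\mapsto\inf_\lambda V((S-\lambda N)/\alpha)$ is continuous on $(0,\infty)$, since multiplying $\alpha$ by $a>1$ reduces it by a factor between $1$ and $a^2$. It is at least $2K$ for small $\alpha$ and tends to zero at infinity. Hence some $r=(S-\lambda N)/\alpha$ satisfies
\begin{equation}
  V(r)\le K+1,\qquad V(r-\lambda'N)\ge K\quad\text{for all }\lambda' .
  \label{eq:scale}
\end{equation}
Subtract a median from each $r_\ell$. Then $\Pr(|r_\ell|\ge y)\le2\Pr(|\Delta r_\ell|\ge y)$, so $\sum_\ell\E\min(1,r_\ell^2)$ is bounded. After passing to a subsequence, one of the following holds.
\begin{enumerate}[label=(\Alph*)]
\item For some fixed $\delta_0>0$, $\sum_\ell\Pr(|\Delta r_\ell|\ge\delta_0)\ge K/10$.
\item For every fixed $\delta_0>0$, this sum is eventually less than $K/10$.
\end{enumerate}

Draw $x\sim\nu$ and, independently, $X'\sim M$. In case (B), put $x^+=x$. In case (A), look for a coordinate with
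\[
  r_\ell(X'_\ell)\ge r_\ell(x_\ell)+\delta_0,\qquad|G_\ell(X'_\ell)-G_\ell(x_\ell)|\le\eta .
\]
If there is one, obtain $x^+$ by substituting $X'_\ell$ at the first such coordinate. If there is none, put $x^+=x$.

Let $p_\ell(x_\ell)$ be the conditional probability that coordinate $\ell$ qualifies. The statistic $-\sum p_\ell$ is monotone. The mean of $\sum p_\ell$ is at least $K/20-\Var G/\eta^2$, and its variance is at most its mean. Thus we can fix $K$, in terms of $\omega$, $\eta$ and the bound on $\Var G$ only, so that $\nu(\sum p_\ell<1)\le1/4$. With probability at least $\frac14(1-e^{-1})$, the state $x$ then lies in the original event $\{S\ge t,L\le u\}$ and, in case (A), the substitution succeeds.

The law of $x^+$ is also typical, for another fixed function $\omega$. To see this, let $g$ be monotone, with centered summands and variance $1$. Then
\[
  g(x^+)\le\sum_\ell\max(g_\ell(x_\ell),-1)+1+\max_\ell|g_\ell(X'_\ell)| .
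\]
The sum is monotone, with mean and variance at most $1$. The last term exceeds $y$ with probability at most $y^{-2}$.

\step{Step 3: large and small outcomes.}
Let $\delta\to0$ slowly through reciprocals of integers. Put $v_\ell=\E\min(1,G_\ell^2+r_\ell^2)$. A coordinate is \emph{heavy} if $v_\ell>\delta^{30}$ and \emph{light} otherwise. There are $\OO(\delta^{-30})$ heavy coordinates. An outcome is \emph{small} if its coordinate is light, $|G_\ell|\le\delta^4$, and $|r_\ell|\le\delta$. If $\delta$ decreases slowly enough, then
\begin{equation}
  \sum_\ell\E[\min(r_\ell^2,\delta^2);\text{ not small}]\to0 .
  \label{eq:negligible}
\end{equation}
To justify this, weight the law of $(G_\ell,r_\ell,v_\ell)$ by $\min(1,G_\ell^2+r_\ell^2)+v_\ell$ and sum over $\ell$. These measures have bounded total mass on a compact space, if we allow $r=\pm\infty$, so we may assume that they converge weakly. For fixed $\delta$, the sum in \eqref{eq:negligible} is at most the integral of
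\[
  \1_{\{|G|\ge\delta^4\text{ or }|r|\ge\delta\text{ or }v\ge\delta^{30}\}}\,
  \frac{\min(r^2,\delta^2)}{\min(1,G^2+r^2)+v}.
\]
This function is upper semicontinuous, is at most $1$, and tends to zero pointwise as $\delta\to0$. Dominated convergence under the limit measure and a diagonal choice give \eqref{eq:negligible}.

We also let $\delta$ decrease so slowly that $\exp(-\delta^{-31})\ge\sqrt\eps$, and that in case (B) the stated bound holds with $\delta$ in place of $\delta_0$. In cases (b) and (c), we further require that $\delta^{-30}=o(\sigma^{1/2})$ and that \eqref{eq:fourier} survives multiplication by $\exp(\delta^{-31})$.

Let $\chi_\ell$ indicate that $\ell$ is light and $|G_\ell|\le\delta^4$. Write $[r]_\delta$ for $r$ clipped to $[-\delta,\delta]$, and set
\[
  Z=\frac{N-\E N}{\sigma},\qquad\widehat G=\sum_\ell\chi_\ell G_\ell,\qquad\widehat r=\sum_\ell\chi_\ell[r_\ell]_\delta ,
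\]
with $Z=0$ in case (a). The statistics $\pm Z$, $\pm\widehat G$ and $\widehat r$ are monotone. We may assume that the covariance of $(Z,\widehat G,\widehat r)$ converges to a matrix $\Gamma$.

Form the following classes of outcomes, each with a \emph{quota}.
\begin{enumerate}[label=(\roman*)]
\item For each heavy coordinate, group its outcomes by the value of $G_\ell$, in intervals of length $\delta^{31}$. The quota is $\delta^{62}$.
\item Pool the outcomes of light coordinates with $|G_\ell|>\delta^4$, and group them by the value of $G_\ell$, in intervals of length $\delta^{10}$. The quota is $\delta^{11}$.
\item Put all outcomes with $\chi_\ell=1$ and $r_\ell>\delta$ in one class. The quota is $\delta^{11}$.
\end{enumerate}
If a class has mass below its quota, call all its outcomes \emph{exceptional}. Otherwise, take the largest $y$ for which its outcomes with $r_\ell\ge y$ meet the quota. These outcomes form its \emph{reserve}, and those with $r_\ell>y$ are exceptional.

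The exceptional outcomes have total mass $\OO(\delta)$. The outcomes of types (ii) and (iii) have masses $\OO(\delta^{-8})$ and $\OO(\delta^{-2})$. All three counting statistics are monotone. So, with probability tending to one, $x^+$ has no exceptional outcome, at most $\delta^{-9}$ outcomes of type (ii), and at most $\delta^{-3}$ of type (iii).

Fix a pair $(x,x^+)$ with these properties and those of Step 2. We can choose it so that, along a subsequence and for some $(z,a,b)\in\range\Gamma$,
\begin{equation}
  Z(x^+)\to z,\qquad\widehat G(x^+)-\E\widehat G\to a,\qquad\limsup\bigl(\widehat r(x^+)-\E\widehat r\,\bigr)\le b .
  \label{eq:target}
\end{equation}
This takes finitely many applications of typicality. First, it bounds the first two quantities in absolute value and the third from above. Next, apply it with both signs to a basis of the kernel vectors of $\Gamma$ whose third coordinate is zero. The corresponding statistics have vanishing variance, so $(z,a)$ extends to a vector in $\range\Gamma$. If some kernel vector has third coordinate $1$, applying typicality to it gives the last inequality. If none does, then $(0,0,1)\in\range\Gamma$ and $b$ can be increased at will.

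\step{Step 4: matching the large outcomes.}
A \emph{pattern} is a set of outcomes at distinct coordinates, chosen as follows. For each outcome of $x^+$ of type (i) or (ii), take one outcome from the reserve of its class. If class (iii) has a reserve, take $2\delta^{-3}$ outcomes from it. The event of the pattern is that these outcomes occur and all other outcomes are small. Distinct patterns have disjoint events.

A light coordinate fails to be small with probability at most $\delta^{22}$, and these probabilities sum to $\OO(\delta^{-8})$. A pattern uses at most $2\delta^{-9}$ light coordinates. When it is chosen one outcome at a time, at least half of the relevant quota therefore remains available at each step. Multiply these masses, divide by the number of orderings, and include the probability $\exp(-\OO(\delta^{-8}))$ that the other outcomes are small. The pattern events are seen to have total probability at least $\exp(-\delta^{-31})\ge\sqrt\eps$.

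Condition $X\sim M$ on one pattern event. This gives a product measure $M^\circ$. Let $Y=(Y_1,Y_2)$ be the sum of $(G_\ell,r_\ell)$ over the coordinates outside the pattern. Uniformly in the pattern, the covariance of $(Z,Y)$ under $M^\circ$ tends to $\Gamma$, and
\begin{equation}
  \E^\circ Z=o(1),\qquad
  \E^\circ Y_1=\E\widehat G+o(1),\qquad
  \E^\circ Y_2\ge\E\widehat r-\delta\cdot\text{mass(iii)}-o(1).
  \label{eq:means}
\end{equation}

To check this, first replace $(\widehat G,\widehat r)$ by $\sum_\ell(G_\ell,r_\ell)\1_{\rm small}$. By \eqref{eq:negligible} and $\sum\Pr(|r_\ell|>\delta)=\OO(\delta^{-2})$, the difference has vanishing variance. The first mean changes by $\OO(\delta^2)$, and the second decreases by at most $\delta\cdot\text{mass(iii)}$. Each new summand has second moment at most $\delta^{30}$ and mean at most $\delta^{15}$ in norm. Dropping the pattern coordinates and conditioning the others thus changes means by $\OO(\delta^6)$ and covariances by $o(1)$. For $Z$, use $|\Delta Z_\ell|=\OO(\sigma^{-1/2})$ and the fact that the total variation distances between the marginals of $M$ and $M^\circ$ sum to $\OO(\delta^{-30})$. That fact also gives $D^\circ_N\ge D_N-\OO(\delta^{-30})$. Hence Lemma~\ref{lem:local} applies under $M^\circ$ in cases (b) and (c).

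A reserve outcome has $r_\ell$ at least as large as any nonexceptional outcome of its class. If class (iii) has a reserve, the surplus outcomes taken from it contribute at least $\delta^{-2}$ to $r$, which exceeds $\delta\cdot\text{mass(iii)}$. If it has none, its mass is $o(1)$. The pattern changes the contribution of types (i) and (ii) to $G$ by $\OO(\delta)$, and its type (iii) outcomes contribute $\OO(\delta)$. So, by \eqref{eq:target} and \eqref{eq:means},
\begin{equation}
\begin{aligned}
  G(X)-G(x^+)&=Y_1-\E^\circ Y_1-a+o(1),\\
  r(X)-r(x^+)&\ge Y_2-\E^\circ Y_2-b-o(1).
\end{aligned}
\label{eq:matched}
\end{equation}

\step{Step 5: matching the small outcomes.}
In case (A), require $Y-\E^\circ Y$ to lie within $\min(\eta,\delta_0)/2$ of $(a,b)$.

In case (B), \eqref{eq:scale} and \eqref{eq:negligible} give, for each fixed $\lambda'$,
\[
  K\le V(r-\lambda'Z)\le2\sum_\ell\Pr(|r_\ell|>\delta)+2\Var(\widehat r-\lambda'Z)+o(1).
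\]
The first term on the right is at most $2K/5$. So the third coordinate of $\mathcal N(0,\Gamma)$ is not a multiple of the first, and $\range\Gamma$ contains a vector $(0,a',b')$ with $|a'|\le\eta$ and $b'>0$. Require $Y-\E^\circ Y$ to lie within $\min(\eta,b')/2$ of $(a+a',b+b')$.

In either case, \eqref{eq:matched} eventually gives $r(X)\ge r(x)$ and $|G(X)-G(x)|\le2\eta$. In case (c), also require $|N(X)-N(x)|\le4/T$, which forces $N(X)=N(x)$. In case (b), require $N(X)-N(x)$ to lie in $[0,2\eta]$ if $\lambda\ge0$, and in $[-2\eta,0]$ otherwise. In all cases these requirements imply
\[
  S(X)\ge S(x),\qquad L(X)\le L(x)+2\eta .
\]
Since $Z(x)-Z(x^+)\to0$, Lemma~\ref{lem:local} shows that they hold with $M^\circ$-probability at least $c/(1+\sigma)$. In case (a), the central limit theorem gives the same conclusion. Applying this to a worst pattern in each example makes $c>0$ uniform over patterns. Summing over patterns gives $c\sqrt\eps\le\eps$, a contradiction.
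\end{proof}

\section{The parlay price of a threshold event}
We now use active legs only, and merge the inactive outcomes of each event into one outcome, labelled $0$. Abstractly, $Q$ is any product probability measure with full support on $\Omega_1\times\dots\times\Omega_m$, where each $\Omega_\ell$ is finite and contains $0$. Tickets select nonzero outcomes and have price $Q(\gamma\preceq x)$. A \emph{threshold event} is a set
\[
  H=\Bigl\{x:S(x)=\sum_\ell S_\ell(x_\ell)\ge t\Bigr\},
  \qquad\text{where }S_\ell(0)=\min S_\ell\text{ for every }\ell .
\]
Let $\cost(H)$ be the least cost of a book that pays at least $1$ on $H$. Clearly $\cost(H)\ge Q(H)$.

Call a nonnegative measure $\nu$ \emph{spread} if $\nu(\gamma\preceq x)\le Q(\gamma\preceq x)$ for every ticket, including the empty one. As in \cite{TalagrandSmall,FKNP}, linear programming duality gives
\begin{equation}
  \cost(H)=\max\{\nu(H):\nu\text{ spread}\}.
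  \label{eq:dual}
\end{equation}
By \eqref{eq:product}, a spread measure satisfies
\begin{equation}
  \int\prod_\ell f_\ell\,d\nu\le\prod_\ell\E_Qf_\ell
  \qquad\text{whenever }f_\ell\ge f_\ell(0)\ge0 .
  \label{eq:dominate}
\end{equation}

\begin{theorem}[Threshold price]\label{thm:threshold}
There is an absolute constant $C_0$ such that, for $m\ge1$ and every nonempty threshold event $H$,
\[
  \cost(H)\le C_0\,Q(H)\sqrt{\min\Bigl\{m,\ \log\frac e{Q(H)}\Bigr\}} .
\]
\end{theorem}

\begin{proof}
We prove $\cost(H)=\OO(Q(H)\sqrt h)$ for each of the two choices $h=m+1$ and $h=\log(e/Q(H))$. Suppose this fails for one choice. For each large $K$, take an example with
\begin{equation}
  f:=\cost(H)>KQ(H)\sqrt h
  \label{eq:counter}
\end{equation}
and with $\sum_\ell|\Omega_\ell|$ as small as possible. Empty events and examples with $m=0$ are not counterexamples. Let $\nu$ be a spread measure of mass $f$ supported on $H$. We let $K\to\infty$. Since $f\le1$, we have $Q(H)\to0$. The constants $c,C>0$ below do not depend on $K$.

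Call $w=\prod_\ell w_\ell$ a \emph{product book} if $w_\ell\ge w_\ell(0)\ge0$ and $\E_Qw_\ell=1$. Put $\kappa_\ell(w)=\E_Q(\sqrt{w_\ell}-1)^2\le2$.

\step{Step 1: no single outcome helps too much.}
We claim that
\begin{equation}
  Q(H\mid x_\ell=i)\le2hQ(H),\qquad\nu(x_\ell=i)\le2hf\,Q_\ell(i)\qquad(i\ne0).
  \label{eq:ratio}
\end{equation}
Write $q=Q_\ell(i)$, $R=Q(H\mid x_\ell=i)/Q(H)$, and $y=Q(H\mid x_\ell\ne i)/Q(H)$. For the first claim we may assume $R\ge1$. Then $y\le1$, $qR+y=1+qy\le1+q$, and $1-y\le qR$.

The restriction of $\nu/q$ to $\{x_\ell=i\}$ is spread on the other events. The restriction of $\nu$ to $\{x_\ell\ne i\}$ is spread for $Q(\,\cdot\mid x_\ell\ne i)$. Apply minimality to both. If $h=m+1$, we obtain
\[
  1<qR\sqrt{1-1/h}+y\le1+q-\frac{qR}{2h}.
\]
If $h=\log(e/Q(H))$, then using $y\log(1/y)\le1-y$ we obtain
\[
  1<qR\sqrt{1-\frac{\log R}h}+y\sqrt{1+\frac{\log(1/y)}h}
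  \le1+q-\frac{qR(\log R-1)}{2h}.
\]
In the second case $h$ is large, so $R\le2h$ in both cases. Minimality applied to the first restriction alone now gives the second claim.

\step{Step 2: a book within a polynomial factor.}
Choose $\theta>0$ so that the product book $w^0=e^{\theta S}/\E_Qe^{\theta S}$ and the measure $M^0=w^0Q$ satisfy $M^0(H)=1/2$. Put $L^0=\log w^0$. Then $H=\{L^0\ge u_0\}$ for some $u_0$, and \eqref{eq:dominate} gives $f\le e^{-u_0}$. We have $\sum_\ell\kappa_\ell(w^0)\le2h$. This is immediate if $h=m+1$. Otherwise it follows from $u_0\le h-1$ and
\[
  \exp\Bigl(-\tfrac12\sum_\ell\kappa_\ell(w^0)\Bigr)\ge\E_Q\sqrt{w^0}=\E_{M^0}(w^0)^{-1/2}\ge\tfrac12e^{-u_0/2}.
\]

Let $\delta=1/(1000h)$. Partition the events into at most $3h/\delta$ blocks, each of which is a singleton or has $\sum\kappa_\ell(w^0)\le2\delta$. Draw $X\sim M^0$, and let $X^J$ be $X$ with block $J$ resampled. Resampling all blocks in turn leads from $H^c$ to $H$ with probability $1/4$. So some block satisfies
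\[
  \Pr(X\notin H,\ X^J\in H)\ge\frac\delta{12h}.
\]

Call a configuration on $J$ \emph{good} if at most one factor $w^0_\ell$ exceeds $4$ and the product of the factors not exceeding $4$ is at most $10^5h^2$. On a singleton, every configuration is good. On any other block, $M^0(w^0_\ell>4)\le4\kappa_\ell(w^0)$, so two large factors occur with probability at most $32\delta^2$. Also $\E_Q[w^0_\ell(w^0_\ell-1);w^0_\ell\le4]\le9\kappa_\ell(w^0)$, so the product of the remaining factors has $M^0$-mean at most $2$. By Markov's inequality, the displayed event retains probability at least $ch^{-2}$ when the resampled block is required to be good.

Since $w^0<e^{u_0}$ off $H$, it follows that
\begin{align*}
  ch^{-2}&\le e^{u_0}\,\E_Q\Bigl[\prod_{\ell\in J}w^0_\ell;\ H,\text{ good}\Bigr]\\
  &\le10^5h^2e^{u_0}\,\E_Q\Bigl[1+\sum_{\ell\in J}w^0_\ell\1_{\{w^0_\ell>4\}};\ H\Bigr]
  \le Ch^3e^{u_0}Q(H),
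\end{align*}
where the last step uses \eqref{eq:ratio}. Thus $f\le Ch^5Q(H)$, and \eqref{eq:counter} forces $h\to\infty$. For large $K$,
\begin{equation}
  h^{-6}e^{-u_0}\le f\le e^{-u_0}.
  \label{eq:crude}
\end{equation}

\step{Step 3: a book adapted to $\nu$.}
Put $\beta=10^{-3}$. Let $w$ maximize $\int w^\beta d\nu$ over the compact set of product books. Comparison with $w^0$ shows that the maximum is at least $fe^{\beta u_0}$. Define the probability measures
\begin{equation}
  M=wQ,\qquad\nu'=\frac{w^\beta\nu}{\int w^\beta d\nu}\le(we^{-u_0})^\beta\,\frac\nu f .
  \label{eq:tilt}
\end{equation}
Outcomes with $w_\ell=0$ are null for both, and we ignore them. By \eqref{eq:dominate} and \eqref{eq:crude}, the mean of $we^{-u_0}$ under $\nu/f$ is at most $h^6$. The inequalities of Jensen and Cauchy--Schwarz then give
\begin{equation}
  \E_{\nu'}\log w\le u_0+7\log h,\qquad\nu'(E)\le h\sqrt{\nu(E)/f}\quad\text{for every event }E.
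  \label{eq:density}
\end{equation}

If $g$ is additive and each $w_\ell e^{\eps g_\ell}$ is minimal at $0$, maximality gives
\begin{equation}
  \E_{\nu'}e^{\beta\eps g}\le(\E_Me^{\eps g})^\beta .
  \label{eq:perturb}
\end{equation}
Let $O_\ell=\{i:w_\ell(i)=w_\ell(0)\}$. If each $g_\ell$ restricted to $O_\ell$ is minimal at $0$, then \eqref{eq:perturb} holds for small $\eps>0$, so $\E_{\nu'}g\le\E_Mg$. If each $g_\ell$ is constant on $O_\ell$, both signs of $\eps$ are allowed, and a second-order expansion gives
\begin{equation}
  \E_{\nu'}g=\E_Mg,\qquad\Var_{\nu'}g\le\beta^{-1}\Var_Mg .
  \label{eq:twosided}
\end{equation}
In particular, $\E_M\log w\le u_0+7\log h$ and $\E_ML^0\ge\E_{\nu'}L^0\ge u_0$. Relative entropy is additive over products and dominates squared Hellinger distance. Hence
\begin{equation}
  \sum_\ell\kappa_\ell(w)\le2h,\qquad
  \sum_\ell\E_Q\Bigl(\sqrt{w_\ell}-\sqrt{w^0_\ell}\Bigr)^2\le\KL(M\|M^0)\le7\log h ,
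  \label{eq:hellinger}
\end{equation}
the first bound again being immediate when $h=m+1$.

Put $B=20\log h$. Let $L_\ell$ be $\log w_\ell$ clipped to $[-B,B]$, and set $L=\sum L_\ell$ and $\sigma^2=\Var_ML$. Since $\E_ML_\ell^2\le CB^2\kappa_\ell(w)$, we have $\sigma\le h$. Clipping is rare:
\begin{equation}
  \sum_\ell M(|\log w_\ell|>B)=\OO(h^{-8}).
  \label{eq:clip}
\end{equation}
Indeed, by \eqref{eq:hellinger}, the outcomes with $w_\ell<e^{-B}$ have $M$-mass at most $8he^{-B}$, and those with $w_\ell>e^B$ have $Q$-mass at most $8he^{-B}$. Let $Y$ count the latter, and put $y=\E_MY$. By \eqref{eq:ratio} and \eqref{eq:density}, $\nu'(Y>0)\le4h^{-8}$. By \eqref{eq:twosided} and Cauchy--Schwarz, $y^2\le4h^{-8}(y^2+y/\beta)$. This proves \eqref{eq:clip}.

Next, $\nu'$ is $\omega$-typical for $(M,L,S)$, with a fixed $\omega$. Let $g$ be monotone with $M$-variance $1$. Write $g=g'+g''$, where
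\[
  g''_\ell=(g_\ell-\E_M[g_\ell\mid O_\ell])\1_{O_\ell},
\]
with $g''_\ell=0$ if $w_\ell(0)=0$. Both parts have variance at most $1$, and \eqref{eq:twosided} applies to $g'$. Each $g''_\ell$ is minimal at $0$. So, for $y\ge1$,
\[
  \nu'\bigl(\max_\ell g''_\ell>y\bigr)\le\sum_\ell M(g''_\ell>y)\le y^{-2}.
\]
Moreover, \eqref{eq:perturb} applies to $\sum_\ell\min(g''_\ell,y)$ with $\eps=1/y$. Its right side is at most $e^\beta$, because $e^z\le1+z+z^2$ for $z\le1$. Altogether,
\[
  \nu'(g-\E_Mg>y+y^2)\le(\beta y^2)^{-1}+y^{-2}+e^{\beta(1-y)} .
\]

\step{Step 4: resampling the omitted legs.}
Given $x$, form $x'$ as follows. Independently for each $\ell$, redraw $x_\ell$ from $Q_\ell$ with probability $w_\ell(0)/w_\ell(x_\ell)$, and keep it otherwise. This amounts to choosing a winning ticket of the book $w$ in proportion to its payout and redrawing the events it omits. The device is related to the random-union argument for spread measures in \cite{FKNP}. We have
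\[
  w(x)\Pr(x'\mid x)=\prod_\ell\Bigl(w_\ell(0)Q_\ell(x'_\ell)+(w_\ell(x'_\ell)-w_\ell(0))\1_{\{x_\ell=x'_\ell\}}\Bigr).
\]
Applying \eqref{eq:dominate} in the variable $x$ gives
\begin{equation}
  \sum_x\nu(x)w(x)\Pr(x'\mid x)\le M(x').
  \label{eq:resample}
\end{equation}

When $x\sim M$, the difference $L(x')-L(x)$ has mean zero and variance
\[
  s^2=\sum_\ell w_\ell(0)\sum_{i,j}Q_\ell(i)Q_\ell(j)(L_\ell(i)-L_\ell(j))^2\le2\sigma^2 .
\]
The inequality holds because $M_\ell\ge w_\ell(0)Q_\ell$. The conditional mean and variance of the difference, given $x$, are additive, and their summands are functions of $w_\ell(x_\ell)$. By \eqref{eq:twosided}, its second moment is at most $s^2/\beta$ when $x\sim\nu'$. Thus $|L(x')-L(x)|\le2s/\sqrt\beta$ with probability at least $3/4$. Also $L(x)=\log w(x)$ with $\nu'$-probability $1-o(1)$, by \eqref{eq:twosided} and \eqref{eq:clip}.

The Berry--Esseen theorem gives $M(|L-y|\le d)\le C(d+B)/(\sigma+B)$ for all $y\in\R$ and $d\ge0$. By \eqref{eq:tilt} and \eqref{eq:resample}, the two events just described and the event $L(x)-u_0\in[j,j+1)$ therefore occur together with probability at most
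\[
  Ce^{-(1-\beta)j}\,\frac{e^{-u_0}}f\,\frac{s+B}{\sigma+B}\qquad(j\in\R).
\]
Define $v$ by
\begin{equation}
  e^{(1-\beta)v}=C_1\frac{e^{-u_0}}f\,\frac{s+B}{\sigma+B},
  \label{eq:v}
\end{equation}
where $C_1$ is a large absolute constant. Summing over $j=v,v+1,\dots$ shows that $\nu'(L\le u_0+v)\ge1/2$.

Suppose now that $A\ge1$ and that $L/A$ satisfies \eqref{eq:regular}, with its own standard deviation $\sigma/A$. Lemma~\ref{lem:match}, with $\eta=\beta/2$, gives
\[
  M(H,\ L\le u_0+v+\beta A)\ge\frac c{\sigma+B}.
\]
By \eqref{eq:clip} and $\sigma\le h$, we may replace $L$ by $\log w$. Hence $Q(H)\ge ce^{-u_0-v-\beta A}/(\sigma+B)$. Combining this with \eqref{eq:v} cancels $\sigma$:
\begin{equation}
  \frac f{Q(H)}\le Ce^{\beta(v+A)}(s+B).
  \label{eq:key}
\end{equation}

If $s\le h^{1/3}$, take $A=2B$. Then \eqref{eq:regular} follows from \eqref{eq:quad}, and $v\le B$ by \eqref{eq:crude}. The right side of \eqref{eq:key} is $\OO(h^{0.06+1/3})$, which contradicts \eqref{eq:counter}. From now on, assume $s>h^{1/3}$.

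\step{Step 5: the scale that carries the variance.}
Let $A\ge1$ be the least number such that pairs with $|L_\ell(i)-L_\ell(j)|\le A$ contribute at least half of $s^2$. Then $A\le2B$. If $d=|L_\ell(i)-L_\ell(j)|$, then
\[
  \bigl(\sqrt{w_\ell(i)}-\sqrt{w_\ell(j)}\bigr)^2\ge w_\ell(0)(e^{d/2}-1)^2\ge\tfrac14w_\ell(0)d^2e^{d/2}.
\]
Weighted by $Q_\ell(i)Q_\ell(j)$, the left sides sum to at most $4h$. If $A>1$, the pairs with $d\ge A$ contribute at least half of $s^2$. If $A=1$, use $s^2\le16h$. In both cases
\begin{equation}
  s\le6\sqrt h\,e^{-A/4}.
  \label{eq:slack}
\end{equation}

Since $M_\ell\ge w_\ell(0)Q_\ell$, we have $D_L(\xi)\ge\xi^2s^2/6$ for $|\xi|\le1/A$. Therefore
\begin{equation}
  D_L(\xi)\ge h^{3/5}\qquad\text{for }\frac1{4B}\le|\xi|\le\frac1A .
  \label{eq:middle}
\end{equation}
Together with \eqref{eq:quad} and $h^{1/3}/\sqrt2\le\sigma\le h$, this shows that $L/A$ satisfies \eqref{eq:regular}. It now suffices to prove
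\begin{equation}
  Q(H)\ge\frac{ce^{-u_0-8A}}\sigma .
  \label{eq:last}
\end{equation}
Indeed, \eqref{eq:v}, \eqref{eq:last}, \eqref{eq:slack} and \eqref{eq:counter} give $e^{(1-\beta)v}\le Ce^{8A}$, so $v\le9A+C$. Then \eqref{eq:key} yields
\[
  \frac f{Q(H)}\le Ce^{A/100-A/4}\sqrt h\le C\sqrt h ,
\]
contrary to \eqref{eq:counter}.

\step{Step 6: proof of \eqref{eq:last}.}
We transfer \eqref{eq:middle} to $L^0$. Write $D^0$ for $D_{L^0}$ computed under $M^0$. We have
\[
  \Var_Mw_\ell^{\mathrm i\xi}=\min_{|z|\le1}\E_Q\bigl|\sqrt{w_\ell}\,(w_\ell^{\mathrm i\xi}-z)\bigr|^2,
\]
and the map $y\mapsto y(y^{2\mathrm i\xi}-z)$ is $4$-Lipschitz on $[0,\infty)$ when $|\xi|,|z|\le1$. By \eqref{eq:hellinger} and \eqref{eq:clip},
\begin{equation}
  \bigl|\sqrt{D^0(\xi)}-\sqrt{D_L(\xi)}\bigr|=\OO(\sqrt{\log h})\qquad(|\xi|\le1).
  \label{eq:transfer}
\end{equation}

Call an outcome \emph{high} if $w^0_\ell>e^{2B}$, \emph{low} if $w^0_\ell<e^{-2B}$, and \emph{extreme} in either case. The low outcomes have $M^0$-mass at most $8he^{-2B}$. On a high outcome,
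\[
  w^0_\ell\le4\Bigl(\sqrt{w^0_\ell}-\sqrt{w_\ell}\Bigr)^2+4w_\ell\1_{\{w_\ell>e^B\}},
\]
so the high outcomes have $M^0$-mass $\OO(\log h)$. Let $\mathcal E$ be the set of extreme outcomes of $X\sim M^0$. Then $|\mathcal E|\le h^{1/10}$, except with probability $\OO(h^{-1/20})$.

Condition on such a value of $\mathcal E$. The resulting measure is a product, the steps $|\Delta L^0_\ell|$ are at most $4B$, and $D^0$ changes by $\OO(h^{1/10})$. By \eqref{eq:middle} and \eqref{eq:transfer}, the conditional version of $D^0$ is $(1+o(1))D_L$, uniformly on $[1/(4B),1/A]$. Applying \eqref{eq:quad} at $\xi=1/(4B)$ shows that the conditional standard deviation of $L^0$ is comparable to $\sigma$.

This has two consequences. First, $N=L^0/A$ and $Y=0$ conditionally satisfy the hypotheses of Lemma~\ref{lem:local} with $T=1$, by \eqref{eq:quad} and \eqref{eq:middle}. Second, the Berry--Esseen theorem gives
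\[
  M^0(|L^0-u_0|\le B)=\OO(h^{-1/20}).
\]

It remains to locate $u_0$ in the conditional law. Let $X^\ell$ be $X$ with event $\ell$ resampled. The Efron--Stein inequality gives
\[
  \Var M^0(H\mid\mathcal E)\le\sum_\ell\Pr\bigl(X\notin H,\ X^\ell\in H,\ X_\ell\text{ or }X^\ell_\ell\text{ is extreme}\bigr).
\]
Low outcomes contribute $o(1)$. In the remaining cases $X^\ell_\ell$ is high, because the resampling increases $S$. Given $X^\ell_\ell=i$, split according to whether $L^0(X)>u_0-B$. The conditional probability that $X\notin H$ and $X^\ell\in H$ is then at most
\[
  M^0(|L^0-u_0|\le B)+e^{u_0-B}Q(H\mid x_\ell=i)=\OO(h^{-1/20}),
\]
by \eqref{eq:ratio} and $Q(H)\le e^{-u_0}$. Since the high outcomes have mass $\OO(\log h)$, the variance tends to zero.

With probability tending to one, we thus have $M^0(H\mid\mathcal E)\in[1/4,3/4]$. By Chebyshev's inequality, $u_0$ is then within two conditional standard deviations of the conditional mean of $L^0$. Apply Lemma~\ref{lem:local} with $k=u_0/A+4$ to a worst such value of $\mathcal E$, passing to a subsequence. It gives
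\[
  M^0(u_0\le L^0\le u_0+8A)\ge c/\sigma .
\]
Since $Q(H)=\E_{M^0}[e^{-L^0};L^0\ge u_0]$, this proves \eqref{eq:last} and the theorem.
\end{proof}

\begin{corollary}[Tail comparison]\label{cor:tail}
Let $q_1,\dots,q_m\in(0,1)$, and let $X_1,\dots,X_m$ be $\{0,1\}$-valued random variables with
\[
  \E\prod_{\ell\in T}X_\ell\le\prod_{\ell\in T}q_\ell\qquad\text{for every }T\subseteq\{1,\dots,m\}.
\]
Let $X^*_\ell$ be independent Bernoulli$(q_\ell)$ variables. For any $a_\ell\ge0$ and any $t$ with $p=\Pr(\sum a_\ell X^*_\ell\ge t)>0$,
\[
  \Pr\Bigl(\sum_\ell a_\ell X_\ell\ge t\Bigr)\le C_0\,p\sqrt{\min\{m,\log(e/p)\}} .
\]
\end{corollary}

\begin{proof}
The law of $X$ is spread. Apply \eqref{eq:dual} and Theorem~\ref{thm:threshold}.
\end{proof}

\section{How much is lost by betting all at once?}
The payoffs in $\mathcal W$ are nondecreasing in $\log W^*$, which is additive over events. Each is therefore a positive combination of indicators of threshold events, and these can be covered one at a time.

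\begin{theorem}[Static simulation of sequential betting]\label{thm:main}
There is an absolute constant $C$ such that the following holds in every market.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $W\in\mathcal W$, there is a book of unit cost whose wealth satisfies
\[
  W'\ge\frac W{C\sqrt{\min\{m,\log(e+W)\}}}\qquad\text{in every state.}
\]
\item For every sequential wealth $W$ from a unit bankroll, there is a book of unit cost whose wealth $W'$ satisfies \eqref{eq:main} for all risk-averse utilities.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $d(z)=\min\{m,\log(e+z)\}$ and $\psi(y)=\int_0^yd(z)^{-1/2}\,dz$. The function $\psi$ is increasing and concave, and $\psi(y)\ge y/\sqrt{d(y)}$. For $W\in\mathcal W$, each set $\{W>z\}$ is a threshold event with $S_\ell=\log F_\ell$. Write $q(z)=Q(W>z)$. Since $\psi(W)=\int_0^\infty\1_{\{W>z\}}d(z)^{-1/2}\,dz$, Theorem~\ref{thm:threshold} provides a book that pays at least $\psi(W)$ and costs at most
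\[
  C_0\int_0^\infty q(z)\sqrt{\frac{\min\{m,\log(e/q(z))\}}{d(z)}}\,dz .
\]
If $q(z)\ge(e+z)^{-3}$, the integrand is at most $2q(z)$. Otherwise it is at most $\sqrt{q(z)}\le(e+z)^{-3/2}$, because $q\log(e/q)\le1$. As $\int q(z)\,dz=\E_QW\le1$, the cost is at most $4C_0$. Divide the book by $C=4C_0$ and hold any remainder as cash. This gives $W'\ge\psi(W)/C$ and proves (i).

For (ii), apply this construction to the payoff $\widetilde W$ of Proposition~\ref{prop:seq}. For each risk-averse $U$, the function $y\mapsto U(\psi(y)/C)$ is also risk-averse. Therefore
\[
  \E\,U(W')\ge\E\,U\bigl(\psi(\widetilde W)/C\bigr)\ge\E\,U\bigl(\psi(W)/C\bigr),
\]
which implies \eqref{eq:main}.
\end{proof}

\begin{remark}[Two readings]
For every risk-averse bettor, a bankroll of $C\sqrt m$ spent on parlays is worth at least as much as a unit bankroll played sequentially. If the sequential strategy never multiplies the bankroll by more than $y$, then $C\sqrt{\log(e+y)}$ is enough to match it, however many events there are.
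\end{remark}

\section{A binary example showing sharpness}
The square-root loss already occurs for identical even-money bets, with any fixed positive overround.

\begin{proposition}[Matching lower bound]\label{prop:sharp}
Fix $\eps>0$. Take $m=3r$ win--lose events with probabilities $(9/10,1/10)$ and prices $(1/2,(1+\eps)/2)$. Let $H$ be the event of at least $2r$ wins, and put $y=1/Q(H)$ and $W=y\1_H\in\mathcal W$. Then $m/18\le\log y\le m\log2$, and the following hold for all large $r$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every book that pays at least $1$ on $H$ costs at least $\frac12\sqrt r\,Q(H)$.
\item If $R>0$ and a book of unit cost satisfies $\E\,U(W')\ge\E\,U(W/R)$ for $U(z)=\min(z,y/R)$, then $R\ge\sqrt m/5$.
\end{enumerate}
\end{proposition}

\begin{proof}
Here $Q$ is uniform, and the bounds on $y$ follow from $2^{-m}\le Q(H)\le e^{-m/18}$, the latter by Hoeffding's inequality. Let $N$ count the wins. Put $d_r=4^{-r}\binom{2r}r$, so that $1/(2\sqrt r)\le d_r\le1/\sqrt r$. Let $\nu$ be the restriction of $Q/d_r$ to $\{N=2r\}$. Successive binomial coefficients beyond $2r$ have ratio less than $1/2$. So $\nu$ has mass at least $\frac12\sqrt r\,Q(H)$.

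Consider a ticket with $j$ legs on wins and $k$ legs on losses, and put $n=m-j-k$. If $k>r$, it has $\nu$-measure zero. Otherwise,
\[
  \nu(\gamma\preceq I)=2^{-j-k}\,\frac{2^{-n}\binom n{r-k}}{d_r}
  \le2^{-j-k}\,\frac{d_{r-k}}{d_r}\le2^{-j-k}d_r^{-k/r}\le\pi_\gamma .
\]
The first inequality holds because $2^{-n}\binom ni$ is largest at $n=2i$. The second holds because $d_{r-k}/d_r$ is the product of the $k$ smallest factors in $1/d_r=\prod_{i=1}^r2i/(2i-1)$. The third holds for large $r$, since $d_r^{-1/r}\to1$. Thus the cost of any book is at least the $\nu$-integral of its wealth. This proves (i).

For (ii), let $g=\min(1,RW'/y)$. The hypothesis says that $\E_P(1-g)\le P(N<2r)$. For $k\le2r$ we have $P(N=k-1)\le\frac29P(N=k)$, so $P(N<2r)\le\frac27P(N=2r)$. Hence the average of $g$ over $\{N=2r\}$ is at least $5/7$, and
\[
  1\ge\int W'\,d\nu\ge\frac yR\cdot\frac57\cdot\frac{\sqrt r}{2y}.
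\]
This gives $R\ge5\sqrt r/14\ge\sqrt m/5$.
\end{proof}

In this example $m$, $\log(e/Q(H))$ and $\log(e+y)$ have the same order. So neither term in the minimum can be replaced by a function of smaller order in Theorem~\ref{thm:threshold} or Theorem~\ref{thm:main}. Placing the missing mass of $\nu$ on the state with no wins shows the same for Corollary~\ref{cor:tail}.

\section{Conclusion}
For independent finite events with overround and multiplicative parlay prices, exact equivalence between simultaneous and sequential betting is special. Among smooth Inada utilities, it holds in all markets and at all bankrolls only when inverse marginal utility is a mixture of powers.

Approximate equivalence holds for every risk-averse bettor. Giving up the right to react to results reduces a payoff $W$ by at most a constant multiple of the factor $\sqrt{\min\{m,\log(e+W)\}}$, and identical even-money bets already force a loss of that order.

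\end{document}
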